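# Price scenarios attain the best quasi-polynomial-time approximation of pessimistic cost efficiency for price sets of bounded spread, under non-uniform ETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** DEA; Cost efficiency; Price uncertainty; Scenario; Approximation threshold; Exponential Time Hypothesis

**Abstract**

We study how well the lower bound of cost efficiency can be approximated when the $m$ input prices lie in a given compact convex set and each normalized price is known within a factor $K$. We give a model that selects a list of price scenarios before the peer data are seen and certifies the approximation ratio of the list. Assuming the non-uniform Exponential Time Hypothesis at all large input sizes, we prove the following for every such price set. If any algorithm attains ratio $\rho$ in time $T$ times a polynomial in the data size, then, for each fixed $\eta>0$, the list attains ratio $(1+\eta)\rho$ with $T^{O(K^4\,\mathrm{polylog}(mK))}$ scenarios. For fixed $K$ and polytopes of polynomial description length, this determines the approximation threshold in quasi-polynomial time and at every time scale $\exp(m^\alpha\,\mathrm{polylog}\,m)$, $\alpha<1$. The threshold equals the largest factor by which random sampling understates the cheapest cost of an input bundle. The lower bound requires the number of outputs to be unrestricted.

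## 1. Introduction

Data envelopment analysis (DEA) [10] compares a decision making unit (DMU) with combinations of its peers. The cost efficiency (CE) of the unit is the least cost of producing its outputs divided by its observed cost [13]. Prices are seldom known exactly, so one reports the largest and the smallest CE over a set of admissible prices. For a polyhedral set the largest value is given by one linear program (LP). The smallest value, which is the efficiency the unit can be guaranteed to have, has been harder to obtain.

Kuosmanen and Post [18,19] characterized this lower bound and computed it for the free disposal hull technology. Camanho and Dyson [9] proposed a pessimistic model based on a family of LPs. Mostafaee and Saljooghi [23] also allowed inputs and outputs to lie in ranges, and showed that the lower bound is attained at an extreme point of the price set. For $m$ price ranges their method solves up to $2^m$ LPs. They noted that it applies to any convex price set whose extreme points are available. Later work includes [12,22].

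These papers leave open which kinds of price information permit the bound to be computed, and how accurately. The method of [23] evaluates CE at a list of price scenarios that ignores the peer data. An algorithm that inspects the data, by relaxation, branching or otherwise, might be much more accurate than any list of comparable cost.

In this paper we show that it cannot be, up to a polylogarithmic factor in the exponent of the running time. We assume that each price is known within a fixed factor, that the number of outputs is unrestricted, and that the non-uniform Exponential Time Hypothesis (ETH) holds in the form stated in Section 5. The result holds for each convex price set separately, and it loses only a factor $1+\eta$ in the approximation ratio.

The proof links both sides to one statistical quantity. Draw $M$ units at random from an input bundle, and price the sample at the admissible prices most favorable to it. Let $R_M$ be the largest factor by which this understates, in expectation, the cheapest unit cost of the whole bundle. Ignoring polylogarithmic factors in the exponents, we prove that:

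- a list of $2^M$ scenarios attains ratio $(1+\eta)R_M$, unconditionally;
- under the hypothesis, no algorithm attains a ratio below $R_M/(1+\eta)$ in time $2^M$ times a polynomial in the data size.

Section 2 fixes notation. Section 3 presents the scenario model, and Section 4 bounds its ratio by $R_M$. Section 5 contains the lower bound and the main results. Section 6 discusses related work, Section 7 gives a numerical example, and Section 8 concludes.

## 2. Preliminaries

There are $n$ DMUs, with nonnegative $m\times n$ input matrix $X$ and $s\times n$ output matrix $Y$, where $m\ge2$. The unit under assessment, DMU$_o$, is one of them and has data $(x_o,y_o)$ with $x_o\neq0$. Let $W$ be a nonempty compact convex set of strictly positive row vectors of prices. Define

$$CE(w)=\min\Big\{\frac{wX\lambda}{wx_o}: Y\lambda\ge y_o,\ \lambda\ge0\Big\},\qquad CE^L=\min_{w\in W}CE(w).\tag{1}$$

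When inputs and outputs lie in ranges, the lower bound is (1) with DMU$_o$ at its worst data and the other units at their best [23, Theorems 2 and 5]. It therefore suffices to treat exact data.

The value (1) is unchanged if we rescale a price vector or change the unit in which an input is measured. We may thus assume, for some integer $K\ge2$, that

$$W\subseteq[1,K]^m\quad\text{and}\quad wx_o=1\ \text{ for all } w\in W.\tag{2}$$

This normalization preserves convexity and compactness. We call $W$, together with $x_o$, a *price domain of spread $K$*. If each original price varies by at most a factor $\kappa>1$, we can take $K=\lceil\kappa^2\rceil$.

An *instance* consists of the remaining data, which are rational. An algorithm has *ratio* $\rho$ on $W$ if, on every instance, it returns a number $v$ with $CE^L\le v\le\rho\,CE^L$. It need not return a price vector.

Write $[m]=\{1,\dots,m\}$, and let $\Delta$ be the set of probability vectors on $[m]$. For $p\in\Delta$ put

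$$c(p)=\min_{w\in W}wp .$$

This function is concave, takes values in $[1,K]$, and is $K$-Lipschitz in the $\ell_1$ norm. For a sequence or multiset $\sigma$ of $M$ elements of $[m]$, let $\hat\sigma\in\Delta$ be its empirical distribution. Replacing one element of $\sigma$ changes $c(\hat\sigma)$ by at most $K/M$.

Let $Z$ consist of $M$ independent draws from $p$. The *sampling ratio* $R_M$ of $W$ is defined by

$$B_M(p)=\mathbb E\,c(\hat Z),\qquad R_M=R_M(W)=\max_{p\in\Delta}\frac{c(p)}{B_M(p)}.\tag{3}$$

Concavity gives $B_M(p)\le c(p)$. Since $\mathbb E\|\hat Z-p\|_1\le\sqrt{m/M}$ and $B_M\ge1$,

$$1\le R_M\le1+K\sqrt{m/M}.\tag{4}$$

We use two further facts.

*Subsampling.* If $Z$ is an exchangeable sequence and $Z'$ is its subsequence on a fixed set of positions, then $\mathbb E\,c(\hat Z')\le\mathbb E\,c(\hat Z)$. Indeed, $\hat Z$ is the average of the empirical distributions of all subsequences of that length, and $c$ is concave. In particular, $B_M$ is nondecreasing in $M$ and $R_M$ is nonincreasing.

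*Bounded differences* [21]. Suppose a function of $N$ independent variables changes by at most $h$ when one variable is changed. Then it exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/(Nh^2))$. The same bound holds for the lower tail.

## 3. A scenario model based on the price domain alone

Fix an integer $t\ge0$. We introduce a price vector $w^\sigma$ for each multiset $\sigma$ of $t$ inputs. For a multiset $\tau=\{\tau_1,\dots,\tau_{t+1}\}$, let $\tau-\tau_l$ denote $\tau$ with one copy of $\tau_l$ removed. Consider the model

$$\begin{aligned}\rho_t=\min\quad&\rho\\ \text{s.t.}\quad&\frac1{t+1}\sum_{l=1}^{t+1}w^{\tau-\tau_l}_{\tau_l}\le\rho\,c(\hat\tau)&&\text{for all }\tau\text{ of size }t+1,\\&w^\sigma\in W&&\text{for all }\sigma\text{ of size }t.\end{aligned}\tag{5}$$

Each constraint prices every element of $\tau$ at the scenario selected by the other elements. The model has at most $m^t$ scenarios and does not involve the peers. If $W$ is a polytope, (5) is an LP, and each coefficient $c(\hat\tau)$ is found by an LP over $W$.

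The next theorem shows that the optimal value of (5) certifies the accuracy of its scenarios.

**Theorem 1.** *Let $(w^\sigma)$ be optimal in (5). For every instance,*

$$CE^L\le\min_\sigma CE(w^\sigma)\le\rho_t\,CE^L.$$

**Proof.** The first inequality holds because $w^\sigma\in W$. For the second, let $\lambda$ belong to an optimal solution of (1), and write $X\lambda=\theta p$ with $\theta\ge0$ and $p\in\Delta$. Then $CE^L=\theta c(p)$.

Draw $Z_1,\dots,Z_{t+1}$ independently from $p$, and take the expectation of the constraint for $\tau=\{Z_1,\dots,Z_{t+1}\}$. By symmetry and independence,

$$\mathbb E\big[w^{\{Z_1,\dots,Z_t\}}p\big]\le\rho_tB_{t+1}(p)\le\rho_tc(p).$$

Hence some $\sigma$ has $w^\sigma p\le\rho_tc(p)$. Since $\lambda$ is feasible at every price, $CE(w^\sigma)\le\theta w^\sigma p\le\rho_tCE^L$. □

## 4. Scenario lists and the sampling ratio

We now compare (5) with (3). The dual of (5) describes an exchangeable sample, and conditioning on an initial segment makes the next part of that sample nearly independent.

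**Theorem 2.** *For every price domain of spread $K$ and all $t\ge M\ge1$,*

$$\rho_t\le\Big(1+K\sqrt{\tfrac{M\ln m}{t}}\Big)R_M.$$

**Proof.** Let $G(\mathbf w,\tau)$ be the left side of the constraint in (5), where $\mathbf w=(w^\sigma)$. By the minimax theorem there is a distribution $\pi'$ on multisets with

$$\rho_t=\min_{\mathbf w}\sum_\tau\pi'_\tau\,\frac{G(\mathbf w,\tau)}{c(\hat\tau)}.$$

Let $\pi_\tau$ be the distribution proportional to $\pi'_\tau/c(\hat\tau)$, and put $\bar c=\mathbb E_\pi c(\hat\tau)\ge1$. Then $\min_{\mathbf w}\mathbb E_\pi G(\mathbf w,\tau)=\rho_t\bar c$.

Draw $\tau$ from $\pi$ and list it in uniformly random order. This gives an exchangeable sequence $Z_1,\dots,Z_{t+1}$. For $0\le u\le t$, let $p_u\in\Delta$ be the conditional law of $Z_{u+1}$ given $Z_1,\dots,Z_u$. It depends only on the multiset of these $u$ values.

We have $\mathbb E_\pi G=\mathbb E[w^{\{Z_1,\dots,Z_t\}}p_t]$. Minimizing over each $w^\sigma$ separately gives $\mathbb E\,c(p_t)=\rho_t\bar c$. Exchangeability gives $p_u=\mathbb E[p_v\mid Z_1,\dots,Z_u]$ for $u\le v$. By concavity,

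$$\mathbb E\,c(p_u)\ge\rho_t\bar c\qquad(0\le u\le t).\tag{6}$$

Let $H_u\in[0,\ln m]$ be the expected entropy of $p_u$. The same identity gives, for $u\le v$,

$$\mathbb E\,\mathrm{KL}(p_v\,\|\,p_u)=H_u-H_v,$$

so $H_u$ is nonincreasing. Among the $\lfloor t/M\rfloor\ge t/(2M)$ values $u=0,M,2M,\dots$ with $u+M\le t$, one satisfies $H_u-H_{u+M}\le2M\ln m/t$. Fix this $u$. By Pinsker's and Jensen's inequalities, for $u\le v<u+M$ the expected total variation distance between $p_v$ and $p_u$ is at most $\zeta=\sqrt{M\ln m/t}$.

For $v=u,\dots,u+M-1$ in turn, given all earlier variables, generate $(Z_{v+1},Z'_{v+1})$ from a maximal coupling of $p_v$ and $p_u$. Conditionally on $Z_1,\dots,Z_u$, the $M$ primed variables are independent with law $p_u$. They differ from $Z_{u+1},\dots,Z_{u+M}$ in at most $\zeta M$ positions in expectation. By subsampling,

$$\mathbb E\,B_M(p_u)\le\bar c+K\zeta\le(1+K\zeta)\bar c.$$

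Together with (6), this gives

$$\rho_t\bar c\le\mathbb E\,c(p_u)\le R_M\,\mathbb E\,B_M(p_u)\le(1+K\zeta)R_M\bar c.\qquad□$$

## 5. Optimality for every price domain of bounded spread

### 5.1. The lower bound

A *$(T,C)$-algorithm* for $W$, where $T\ge3$ and $C\ge1$, is a family of Boolean circuits in which the circuit for instances of length at most $S$ has size at most $TS^C$. The circuits may depend on $W$ in any way, so preprocessing of the price domain is free. By the standard simulations, this covers deterministic and bounded-error randomized algorithms, with a polynomial change in $T$ and a constant-factor change in $C$.

We use the following non-uniform form of the hypothesis of [15].

**Non-uniform ETH.** *There is $c_0>0$ such that, for all sufficiently large $N$, every circuit deciding satisfiability of all 3-CNF formulas with at most $N$ clauses has size at least $2^{c_0N}$.*

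**Theorem 3.** *Assume non-uniform ETH. There is an absolute constant $a$, and for all $\eta\in(0,1]$ and $C\ge1$ there is a constant $A$, with the following property. If a price domain $W$ of spread $K$ has a $(T,C)$-algorithm of ratio $\rho$, then*

$$R_M(W)\le(1+\eta)\rho\qquad\text{for all } M\ge AK^2(\ln mK)^a\ln T.$$

The proof uses Dinur's quasi-linear PCP theorem [11], combined with the standard reduction to bounded occurrences [24].

**PCP theorem.** *There are constants $\gamma\in(0,1)$ and $D,g\ge1$, and a polynomial-time map with the following properties for large $N$. It takes a 3-CNF formula $\varphi$ with at most $N$ clauses to a 3-CNF formula $\psi$ with $\nu$ clauses, where $N\le\nu\le N(\ln N)^g$. Each variable occurs in at most $D$ clauses of $\psi$. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least $\gamma\nu$ clauses of $\psi$.*

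The inequality $\nu\ge N$ is arranged by taking disjoint copies.

We will split $\psi$ into blocks and attach a random sample of inputs to each local assignment. A satisfying assignment selects a small total sample, which is cheap. If $\psi$ is unsatisfiable, then at every price vector almost all the samples used by a production plan are expensive.

Fix $\delta\in(0,1/20]$. Choose an integer $r$ and a number $\varepsilon>0$, depending only on $\delta$, such that

$$4(1-\delta)^r+3r^2\varepsilon\le\gamma/2.$$

Give each clause and each variable of $\psi$ a sequence of $r$ *owners*, all drawn independently and uniformly from $[k]$. For $I\subseteq[k]$ and $E\subseteq[k]^2$, call a clause *spoiled* if either of the following holds:

- the clause, or one of its variables, has no owner in $I$;
- $(i,j)\in E$ for some owner $i$ of the clause and some owner $j$ of one of its variables.

**Lemma 1.** *There is $A_1=A_1(\delta)$ such that, if $\nu\ge A_1k^2$, then with probability at least $0.99$:*

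*(a) every $i\in[k]$ owns at most $8r\nu/k$ clauses and variables;*

*(b) whenever $|I|\ge\delta k$ and $|E|\le\varepsilon k^2$, fewer than $\gamma\nu$ clauses are spoiled.*

**Proof.** There are at most $4\nu$ clauses and variables. By the Chernoff bound, (a) fails with probability at most $k\exp(-4r\nu/(3k))$.

For fixed $I$ and $E$ as in (b), each clause is spoiled with probability at most $4(1-\delta)^r+3r^2\varepsilon\le\gamma/2$. Changing the owners of one clause or variable changes the number of spoiled clauses by at most $D$. By bounded differences and a union bound, (b) fails with probability at most $2^{k+k^2}\exp(-\gamma^2\nu/(8D^2))$. Both bounds are below $0.005$ when $A_1$ is large. □

*Block* $i$ consists of the variables owned by $i$ and the variables of the clauses owned by $i$. A *label* of block $i$ is an assignment to these variables that satisfies the clauses owned by $i$. Labels of different blocks count as different objects. Two labels *conflict* if they give different values to some variable. Put

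$$u=\Big\lceil\frac{2\ln(1+m)}\varepsilon\Big\rceil,\qquad d=\Big\lceil\frac{u\ln(1+m)+\ln(1/\delta)}{2\delta^2}\Big\rceil.\tag{7}$$

A *view* of $\omega\in[k]^d$ is a sequence $(\ell_1,\dots,\ell_d)$ of pairwise non-conflicting labels in which $\ell_j$ is a label of block $\omega_j$.

**Lemma 2.** *Suppose that $\varphi$ is unsatisfiable and that (b) holds. Let $\Lambda$ be any set of at most $m$ labels. For all but a fraction $\delta$ of the tuples $\omega\in[k]^d$, every view of $\omega$ has at most $2\delta d$ entries in $\Lambda$.*

**Proof.** For $F\subseteq\Lambda$, let $\Lambda_j(F)$ be the set of labels of block $j$ that lie in $\Lambda$ and conflict with no member of $F$. For a label $\ell$, put

$$\deg_F(\ell)=\sum_{j:\Lambda_j(F)\ne\emptyset}\frac{|\{\ell'\in\Lambda_j(F):\ell'\text{ conflicts with }\ell\}|}{|\Lambda_j(F)|}.$$

Let $I(F)$ be the set of blocks $i$ for which some $\ell\in\Lambda_i(F)$ has $\deg_F(\ell)\le\varepsilon k$.

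*Step 1: $|I(F)|<\delta k$ for every $F$.* Suppose not, and write $I=I(F)$. For each $i\in I$ fix $\ell_i\in\Lambda_i(F)$ with $\deg_F(\ell_i)\le\varepsilon k$. For each $j\in I$ draw $\ell'_j$ uniformly from $\Lambda_j(F)$. Let $E$ be the set of pairs $(i,j)\in I^2$ for which $\ell_i$ conflicts with $\ell'_j$. Its expected size is at most $\varepsilon k^2$, so we can fix the $\ell'_j$ with $|E|\le\varepsilon k^2$.

For each variable with an owner in $I$, choose one such owner $j$ and give the variable its value in $\ell'_j$. Set the other variables arbitrarily. An unspoiled clause has an owner $i\in I$, and this assignment agrees with $\ell_i$ on the variables of that clause. The clause is therefore satisfied. By (b), fewer than $\gamma\nu$ clauses are violated, a contradiction.

*Step 2: for every view there is $F\subseteq\Lambda$ with $|F|\le u$ such that every entry of the view lying in $\Lambda$ belongs to a block in $I(F)$.* Let $J$ be the set of those entries. Start with $F=\emptyset$. While some $\ell\in J$ has $\deg_F(\ell)>\varepsilon k$, add it to $F$.

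Consider $\Phi=\sum_j\ln(1+|\Lambda_j(F)|)$, which lies in $[0,k\ln(1+m)]$. Deleting a fraction $f$ of a set of size $z\ge1$ lowers $\ln(1+z)$ by at least $fz/(1+z)\ge f/2$. Each addition thus lowers $\Phi$ by more than $\varepsilon k/2$, and the process stops with $|F|\le u$.

No two members of $J$ conflict, and $F\subseteq J$. Hence a label $\ell\in J$ of block $i$ lies in $\Lambda_i(F)$. It also has $\deg_F(\ell)\le\varepsilon k$, so $i\in I(F)$.

*Step 3.* There are at most $(1+m)^u$ sets $F$ of size at most $u$. For each of them, Step 1 and bounded differences show that a uniform $\omega$ has more than $2\delta d$ entries in $I(F)$ with probability at most $\exp(-2\delta^2d)$. By (7), these probabilities sum to at most $\delta$. Step 2 completes the proof. □

Next we attach input bundles to labels. Fix $p\in\Delta$ and an integer $b\ge0$, and put

$$q=\big\lceil(K/\delta)^2\ln(100Kk2^b/\delta)\big\rceil.\tag{8}$$

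For each $\ell\in[k]\times\{0,1\}^b$, independently, let $z(\ell)$ be the empirical distribution of $q$ independent draws from $p$.

**Lemma 3.** *With probability at least $0.99$, for every $w\in W$ at most $m$ indices $\ell$ satisfy $wz(\ell)<c(p)-2\delta$.*

**Proof.** Round each entry of $w$ down to $1+\delta\mathbb Z$, obtaining $\tilde w\in[1,K]^m$. There are at most $(K/\delta)^m$ such vectors. If $wz(\ell)<c(p)-2\delta$, then

$$\tilde wz(\ell)\le wz(\ell)<wp-2\delta\le\tilde wp-\delta.$$

For fixed $\tilde w$, the events $\tilde wz(\ell)<\tilde wp-\delta$ are independent, and each has probability at most $\theta=\exp(-2\delta^2q/K^2)$. The probability that at least $m$ of them occur for some $\tilde w$ is at most $\big((K/\delta)k2^b\theta\big)^m$. By (8), this is at most $0.01$. □

**Proof of Theorem 3.** Put $\delta=\eta/20$, $L=\ln(mK)>1$ and $a=3g+4$. If $\ln T>m$, the claim follows from (4) once $A\ge\eta^{-2}$. So assume $\ln T\le m$. Suppose that $R_M>(1+\eta)\rho$, and let $p$ attain the maximum in (3). We construct a small circuit for satisfiability.

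*Parameters.* The constants are chosen in this order: a small $\beta\in(0,1)$ depending on $C$ and $c_0$, then a large $A_2$, then $A$. Take $d$ from (7), set

$$N=\lceil A_2L^{2g+4}\ln T\rceil,\qquad\bar\nu=N(\ln N)^g,\qquad k=\Big\lceil\frac{24rd(\ln N)^g}\beta\Big\rceil,\qquad b=\Big\lfloor\frac{24r\bar\nu}k\Big\rfloor,$$

and take $q$ from (8). Then $bd\le\beta N$ and $d\le k$.

With implied constants independent of $A_2$, we have $d=O(L^2)$ and $\ln N=O(L\ln A_2)$. Hence $k^2=O(L^{2g+4}(\ln A_2)^{2g})$. By taking $A_2$ large we can therefore make

$$\frac{k^2+L^2+\ln T+\ln N}{N}\tag{9}$$

smaller than any prescribed constant. In particular, $N$ is large and Lemma 1 applies. Moreover,

$$kq=O\big(K^2(\bar\nu+k\ln(kK))\big)=O(K^2\bar\nu).$$

Once $A_2$ is fixed, this is $O(K^2L^a\ln T)$. Choose $A$ so that $kq\le M$.

*The instance.* Given $\varphi$ with at most $N$ clauses, form $\psi$, and draw the owners and the table $z$ independently. If (a) fails, answer arbitrarily. Otherwise every block has at most $b$ variables, so each label can be identified with its own index in the table. If some $\omega$ has no view, answer "unsatisfiable". This is correct, because a satisfying assignment induces a view of every $\omega$.

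In the remaining case, create $s=k^d$ outputs, one for each $\omega$, and set $y_o=(1/s,\dots,1/s)^T$. For each $\omega$ and each view $(\ell_1,\dots,\ell_d)$ of it, create a DMU that produces one unit of output $\omega$ and nothing else, with input vector

$$\frac1{Kd}\sum_{j=1}^dz(\ell_j).$$

For $w\in W$ define

$$f(w)=\frac1s\sum_\omega\ \min_{\text{views of }\omega}\ \frac1d\sum_{j=1}^dwz(\ell_j)\ \le K.$$

We claim that $CE(w)=f(w)/K$. A feasible plan with weight $\lambda_o\le1$ on DMU$_o$ costs at least $\lambda_o+(1-\lambda_o)f(w)/K\ge f(w)/K$. A plan with $\lambda_o>1$ costs more than $1$. The value $f(w)/K$ is attained by giving weight $1/s$ to a cheapest view of each $\omega$.

*The satisfiable case.* A satisfying assignment of $\psi$, fixed in advance, induces labels $\ell_1^*,\dots,\ell_k^*$. The vector $z^*=\frac1k\sum_iz(\ell^*_i)$ is the empirical distribution of $kq$ independent draws from $p$. The induced views give $f(w)\le wz^*$ for all $w$.

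By bounded differences and (8), $c(z^*)\le B_{kq}(p)+\delta$ with probability at least $0.99$. Since $kq\le M$ and $B_M\ge1$, we then have $K\cdot CE^L\le(1+\delta)B_M(p)$. The output $v$ of the algorithm therefore satisfies

$$Kv\le\rho(1+\delta)B_M(p)<\frac{1+\delta}{1+\eta}\,c(p)\le(1-6\delta)\,c(p).\tag{10}$$

*The unsatisfiable case.* Assume the conclusions of Lemmas 1 and 3. For any $w\in W$, apply Lemma 2 to the set $\Lambda$ of labels with $wz(\ell)<c(p)-2\delta$. Since $c(p)\ge1$,

$$f(w)\ge(1-\delta)(1-2\delta)\big(c(p)-2\delta\big)\ge(1-5\delta)\,c(p).$$

It follows that

$$Kv\ge K\cdot CE^L\ge(1-5\delta)\,c(p).\tag{11}$$

*The circuit.* The bounds on $v$ in (10) and (11) differ by at least $\delta/K$. Comparing $v$ with a fixed rational number of $O(\ln(K/\delta))$ bits thus decides each formula correctly with probability at least $0.97$.

The instance has at most $k^d2^{\beta N}+1$ DMUs. Its length is at most $2^{\beta N}(k^dmKq)^{O(1)}$, which is at most $2^{2\beta N}$ when (9) is small. Given the owners and the table, it can be built in time polynomial in $2^{2\beta N}$. Smallness of (9) also gives $T\le2^{\beta N}$.

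We can draw owners for $\lfloor4\bar\nu\rfloor$ objects in advance, so the random choices do not depend on $\varphi$. There are $2^{O(N\ln N)}$ formulas. Hence, for some fixed sequence of $O(N\ln N)$ choices, the majority answer is correct on every formula. Wire these choices and the threshold into the circuit. Its size is at most $2^{C'\beta N}$, where $C'$ depends only on $C$. For $\beta<c_0/C'$ this contradicts non-uniform ETH. □

**Comment 1.** The proof also covers strictly positive data, as assumed in [23]. Add $\xi=\delta/(4K^2(m+s))$ to every entry of every new DMU. The plan used above becomes dearer by at most $\xi Km$. Any plan of cost at most $1$ has total weight at most $K$ on the new DMUs, so the added outputs save it at most $\xi Ks$. Thus $CE(w)$ changes by at most $\delta/(4K)$, and since $\rho/B_M(p)$ is not needed separately, we check the gap directly. In (10) the factor $1+\delta$ becomes at most $1+2\delta$, and the last inequality there still holds. In (11) the factor $1-5\delta$ becomes at least $1-21\delta/4$. The two cases remain separated.

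**Comment 2.** Theorems 1–3 also hold under variable returns to scale. Theorem 1 uses only that the feasible plans do not depend on prices, and the optimal plans in the reduction satisfy $\sum_j\lambda_j=1$. On the other hand, the number of outputs must be allowed to grow. For fixed $s$ and a polytope $W$, one can compute $CE^L$ in polynomial time by listing the vertices of $\{\lambda\ge0:Y\lambda\ge y_o\}$.

### 5.2. The main results

Combining the two bounds shows that Model (5) can replace any algorithm.

**Theorem 4.** *Assume non-uniform ETH. For all $\eta\in(0,1]$ and $C\ge1$ there is a constant $A'$ with the following property. If a price domain $W$ of spread $K$ has a $(T,C)$-algorithm of ratio $\rho$, then*

$$\rho_t\le(1+\eta)\rho\qquad\text{for }t=\big\lceil A'K^4(\ln mK)^{a+1}\ln T\big\rceil.$$

*Consequently, one list of at most $T^{O(K^4(\ln mK)^{a+2})}$ price scenarios has ratio $(1+\eta)\rho$ on all instances. The implied constant depends only on $\eta$ and $C$.*

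**Proof.** Apply Theorem 3 with $\eta/3$, and take the least $M$ that it allows. For large $A'$ we have $t\ge9K^2M\ln m/\eta^2$. Theorem 2 then gives $\rho_t\le(1+\eta/3)^2\rho\le(1+\eta)\rho$. The last assertion follows from Theorem 1, since there are at most $m^t$ scenarios. □

Now let $(W_m)$ be a sequence of price domains, where $W_m$ has $m$ inputs. For $0\le\alpha<1$ define

$$R(\alpha)=\lim_{j\to\infty}\ \limsup_{m\to\infty}\ R_{\lceil m^\alpha(\ln m)^j\rceil}(W_m).\tag{12}$$

The outer limit exists because $R_M$ is nonincreasing in $M$.

**Theorem 5.** *Assume non-uniform ETH. Let the $W_m$ have a fixed spread $K$, and let them be rational polytopes whose descriptions, including $x_o$, have length polynomial in $m$ and are supplied with the instance. Then $R(\alpha)$ is the infimum of the constant ratios attainable on $(W_m)$ in time*

$$\exp\big(m^\alpha(\ln m)^{O(1)}\big)\cdot S^{O(1)},$$

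*where $S$ is the length of the instance. In particular, every constant ratio above $1$ is attainable in time $\exp((\ln m)^{O(1)})S^{O(1)}$ if and only if $R(0)=1$.*

**Proof.** Let $\rho>\rho'>R(\alpha)$. For some $j$ and all large $m$, we have $R_M(W_m)\le\rho'$ with $M=\lceil m^\alpha(\ln m)^j\rceil$. By Theorem 2, $\rho_t\le\rho$ for some $t=O(M\ln m)$. Solving (5) and evaluating its scenarios takes time $m^{O(t)}S^{O(1)}$. The finitely many remaining values of $m$ are handled by enumerating extreme points.

Conversely, an algorithm of ratio $\rho$ with the stated running time has $\ln T\le m^\alpha(\ln m)^{O(1)}$ for large $m$. Theorem 3 gives $R(\alpha)\le(1+\eta)\rho$ for every $\eta\in(0,1]$. □

### 5.3. Symmetric price information

Suppose that $W$ is invariant under permutations of the inputs. Averaging the equation $wx_o=1$ over permutations shows that all $w\in W$ have the same mean entry $\mu$. Let $\mu_M$ be the minimum, over $w\in W$, of the mean of the $M$ smallest entries of $w$. The next theorem expresses the threshold through these numbers.

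**Theorem 6.** *Let $W$ be a symmetric price domain of spread $K$. For integers $M\ge1$ and $h\ge2$ with $h^2M\le m$,*

$$R_M\ge\frac{\mu}{\mu_M+KM/m},\qquad R_{h^2M}\le\frac{1+3K/\sqrt h}{1-1/h}\cdot\frac\mu{\mu_M}.$$

*Hence, for symmetric domains of fixed spread, $R_M$ may be replaced by $\mu/\mu_M$ in (12).*

**Proof.** For the first bound take $p$ uniform, so that $c(p)=\mu$. A sample of size $M$ has at most $M^2/m$ repeated draws in expectation. Replacing them by unused inputs gives a sample whose $c$-value is $\mu_M$. Thus $B_M(p)\le\mu_M+KM/m$.

For the second bound fix $p$, and let $P=\{i:p_i>1/(hM)\}$. Then $|P|\le hM\le m/h$. Let $Q$ be the complement of $P$. Let $z$ be the empirical distribution of $h^2M$ draws from $p$, and let $w$ attain $c(z)$.

Averaging the entries of $w$ over $Q$ gives a vector $w'\in W$ whose entries on $Q$ are at most $\mu/(1-1/h)$. Let $D_1$ be the $\ell_1$ distance between $p$ and $z$ after merging $Q$ into one cell. Then $c(p)\le w'p\le w'z+KD_1$.

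Fewer than $M$ entries of $w$ are below $\mu_M$. Those in $Q$ carry $z$-mass at most $D_2=\sqrt M\,\|z_Q\|_2$. Hence

$$\sum_{i\in P}w_iz_i+\mu_M\sum_{i\in Q}z_i\le c(z)+KD_2 .$$

With $\Theta=\mu/((1-1/h)\mu_M)\ge1$, we obtain $c(p)\le\Theta\,(c(z)+KD_1+KD_2)$. Finally,

$$\mathbb ED_1\le\sqrt{\frac{hM+1}{h^2M}}\le\sqrt{\frac2h},\qquad \mathbb ED_2^2\le M\Big(\frac1{hM}+\frac1{h^2M}\Big)\le\frac2h .$$

Taking expectations and using $B_{h^2M}\ge1$ proves the second bound. For the last assertion take $h=\lceil\ln m\rceil$ and use the monotonicity of $R_M$. □

**Comment 3.** Let DMU$_o$ use equal amounts of all inputs, and let each original price $v_i$ range over $[1,\kappa]$, for a fixed rational $\kappa>1$. Then $\mu/\mu_M=\kappa-(\kappa-1)M/m$, so $R(\alpha)=\kappa$ for every $\alpha<1$. One LP, at equal prices, already has ratio $\kappa$. Under non-uniform ETH, no smaller constant is attainable at any of these time scales.

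Now add the budget $\sum_i(\kappa-v_i)\le(\kappa-1)\lceil m^\theta\rceil$, where $0<\theta<1$. The value of $\mu/\mu_M$ is unchanged for $M\le m^\theta$, and it tends to $1$ when $M/m^\theta\to\infty$. The threshold is therefore $\kappa$ for $\alpha<\theta$ and $1$ for $\alpha\ge\theta$.

## 6. Comparison with other works

### 6.1. Cost efficiency models

The closest work is [23], whose scenarios are the extreme points of $W$. That list is exact, and it remains the natural choice when $m$ is small. Model (5) chooses the scenarios by optimization, and they need not be extreme. To our knowledge, the works [9,12,18,19,22,23] give no trade-off between accuracy and effort for a given price set, and no matching lower bound against all algorithms.

### 6.2. Concave minimization

Model (1) minimizes a concave function, determined by $W$, over a polyhedron determined by the data. Hardness is known for particular functions of this kind, notably in $\ell_p$-norm maximization [6,8]. Sampling gives quasi-polynomial approximation schemes for several related problems [3,7]. Bhattiprolu, Lee and Naor [4] relate constant-factor approximability of quadratic maximization to the geometry of the feasible set. Theorems 4 and 5 identify the constant itself, for an arbitrary price set of bounded spread.

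The form of the statement follows Raghavendra [25], who showed under the Unique Games Conjecture that one algorithm is optimal for every constraint satisfaction problem. A Jensen-type ratio also gives the threshold for concave coverage maximization [2].

### 6.3. Sources of the techniques

Model (5) adapts the leave-one-out method of Haussler, Littlestone and Warmuth [14]. Theorem 2 uses the entropy argument from correlation rounding [26] and the sequential coupling associated with Marton's inequality [20]. It is related in spirit to the equivalence between refutation and learning [17]. Grouping a PCP into overlapping blocks comes from birthday repetition [1]. Lemma 2 is a weighted form of the container argument of Kleitman and Winston [16], as used for clique testing by Blais and Seth [5]. What is new here is the reduction to an arbitrary price domain, and the proof that it meets Model (5) at the same ratio.

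## 7. Illustrative example

We use the data of [9], reproduced in [23, Table 1]. Each DMU produces one unit of output, and both prices lie in $[3,4]$. The undominated input vectors are $(2,7)$, $(3,5)$, $(5,3)$ and $(7,2)$. We assess DMU F, whose inputs are $(5,5)$. After normalization,

$$W=\{w:w_1+w_2=7/3,\ 1\le w_1,w_2\le4/3\}.$$

Thus $c(1,0)=c(0,1)=1$ and $c(\frac12,\frac12)=7/6$.

For $t=0$, Model (5) selects equal prices, and $\rho_0=7/6$. For $t=1$ its constraints are

$$w^{\{1\}}_1\le\rho,\qquad w^{\{2\}}_2\le\rho,\qquad\tfrac12\big(w^{\{1\}}_2+w^{\{2\}}_1\big)\le\tfrac76\rho .$$

They imply $7/3-\rho\le7\rho/6$, so $\rho\ge14/13$. Equality is attained by scenarios proportional to $(6,7)$ and $(7,6)$.

**Table 1.** Certified intervals for the lower bound of DMU F.

| $t$ | Scenarios (up to scale) | $\rho_t$ | Smallest CE found | Interval for $CE^L$ |
|---|---|---|---|---|
| 0 | $(1,1)$ | $7/6$ | $4/5$ | $[0.685,\ 0.800]$ |
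| 1 | $(6,7),\ (7,6)$ | $14/13$ | $51/65$ | $[0.728,\ 0.785]$ |

The exact value is $27/35\approx0.771$. Direct calculation gives $R_1=7/6$ and $R_2=14/13$, so the sampling ratios coincide here with $\rho_0$ and $\rho_1$. With two inputs the extreme points are of course preferable, and the example only shows how the model works.

## 8. Conclusions

We have given a scenario model that approximates the lower bound of cost efficiency with a certified ratio. For prices known within a fixed factor, and under non-uniform ETH, its ratio is within a factor $1+\eta$ of that of any algorithm, at the cost of a polylogarithmic factor in the exponent of the running time. This holds for each convex price set, and the resulting threshold is given by the sampling ratio (3).

Two questions remain open. Because of the polylogarithmic factor, our results do not determine the polynomial-time threshold in general, although they do so in the examples of Comment 3. Our bounds also depend polynomially on the spread $K$, so they do not cover price cones in which some price may vanish.
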